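\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,textwidth=15cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}

\title{Stochastic orders inherited by samples are transform orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
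A transform order between two distributions passes to their samples: every functional that is isotonic with the order yields stochastically ordered plug-in statistics. We prove the converse. Suppose that a stochastic order on a Polish space is closed under weak or Wasserstein limits, never ranks a constant above a non-constant variable, and passes to samples for infinitely many sample sizes. Then, on continuous distributions, it is a transform order. For a given family of functionals, we also determine which pairs of distributions can be compared by an order that passes to samples, and we show that a bounded number of bootstrap iterations detects them. In particular, the star order is necessary and sufficient for the stochastic monotonicity of double bootstrap statistics based on the Lorenz curve. The variance leads to the contraction order and the skewness coefficient to the convex transform order, whereas the kurtosis and the covariance matrix admit only affine comparisons.
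\end{abstract}

\textbf{Keywords}: bootstrap, convex transform order, coupling, Lorenz order, star order, stochastic dominance.

\section{Introduction}

Stochastic orders of variability, inequality and shape compare two populations $F$ and $G$, but inference is based on the empirical distributions $\F_n$ and $\G_n$. To control the size or the power of a test by means of an order $\succ$, one needs to know that $F\succ G$ implies $T(\F_n)\geq_{st}T(\G_n)$, where $T$ is a functional that preserves $\succ$ and $\geq_{st}$ is the usual stochastic order. If this holds for all such $F$, $G$, $T$ and for all $n$, we say that $\succ$ has the \textit{sampling property}.

Results of this type go back to \cite{mop}, who showed that the star order gives majorization between normalized samples. More recent ones concern the Greenwood statistic \citep{akp} and estimators of variability \citep{baz}. \cite{lao} isolated the general principle: the sampling property holds for every \textit{transform order}, that is, whenever dominance means that one variable is the image of the other under a map from a prescribed class. This covers the star, dispersive and convex transform orders. In their Subsection~3.3 they ask whether orders of a different kind could play the same role, and they give a numerical example in which the Lorenz order fails. The example leaves open which orders do succeed. The question matters because transform orders are restrictive, and many weaker orders of variability and inequality are available \citep{shaked}.

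Our main result, Theorem~\ref{main} in Section~\ref{sec:main}, shows that transform orders are the only possibility. Apart from a closedness condition, we only assume that a degenerate distribution cannot dominate a non-degenerate one. If such an order has the sampling property and $F\succ G$ are continuous, then $G$ is the image of $F$ under a single map, and every finitely supported distribution on the domain of this map dominates its own image. The sample space may be any Polish space, and it is enough to assume the sampling property for infinitely many $n$, depending on the pair. Theorem~\ref{boot} is a version for fixed $F$, $G$ and fixed functionals, in which no order has to be specified: it characterizes the stochastic monotonicity of the associated iterated bootstrap statistics.

Sections~\ref{sec:lorenz} and~\ref{sec:shape} treat the classical functionals. For continuous $X\sim F$ and $Y\sim G$, there is an order with the sampling property that ranks $F$ above $G$ and is preserved by the functionals on the left if and only if the condition on the right holds.
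\begin{center}
\begin{tabular}{ll}
\hline
Functionals & Condition\\
\hline
Lorenz ordinates & star order\\
variance, mean difference or range & $Y$ is a contraction of $X$\\
covariance matrix ($X$ not on a line) & $Y=_d tX+c$, $|t|\leq1$\\
skewness coefficient & convex transform order\\
kurtosis coefficient & $Y=_d tX+c$\\
\hline
\end{tabular}
\end{center}
In the last two rows, the assumption on degenerate distributions is imposed as well. In every row, sufficiency is known or elementary, and necessity is the new part.

The difficulty is that the theorem of \cite{strassen} only couples $\F_n$ with $\G_n$ for each $n$ separately. It does not pair individual observations in a way that is independent of the rest of the sample, and in general stochastic monotonicity need not have a simultaneous pathwise realization \citep{fill}. The closest converse we know is Theorem~4.4 of \cite{gr}, which derives a contraction from the stochastic ordering of the full matrices of distances between observations. There the pairing is supplied by the labels of the matrix entries, whereas our statistics are symmetric in the observations. We also use an idea of \cite{leskela}, who obtains the largest subrelation preserved by a Markov kernel through an infinite iteration. For resampling from continuous distributions, we show that finitely many steps suffice.

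\section{Main results}\label{sec:main}

Let $S$ be a Polish space, and let $\cF$ be a set of Borel probability measures on $S$ which contains the set $\cF_0$ of all finitely supported ones. A distribution is \textit{continuous} if it has no atoms, and \textit{degenerate} if it is a point mass. The empirical distributions of random samples of size $n$ from $F,G,P,Q$ are $\F_n,\G_n,\PP_n,\QQ_n$, and $\phi_\#F$ is the image of $F$ under $\phi$. A stochastic order is a reflexive and transitive relation $\succ$ on $\cF$. Its class of isotonic functionals, $\cI(\succ)$, consists of those $T:\cF\to\R$ for which $F\succ G$ implies $T(F)\geq T(G)$.

We write $[k]=\{1,\ldots,k\}$, $S^{(k)}$ for the vectors in $S^k$ with distinct entries, $\Delta_k$ for the probability vectors with $k$ positive entries, and $u_k=(1/k,\ldots,1/k)$. For $w\in\Delta_k$ and $x\in S^k$, let
\[
\dd{w}{x}=\sum_{l=1}^k w_l\delta_{x_l}.
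\]
If $x\in S^N$ and $\tau:[k]\to[N]$, then $x_\tau=(x_{\tau(1)},\ldots,x_{\tau(k)})$.

We need the finite case of the theorem of \cite{strassen}. Let $f,g$ be distributions on finite sets, let $E$ be a set of pairs, and put $E(A)=\{b:(a,b)\in E\text{ for some }a\in A\}$. Then the following are equivalent: some coupling of $f$ and $g$ is concentrated on $E$; $g(E(A))\geq f(A)$ for every $A$; and $E$ meets every $A\times B$ with $f(A)+g(B)>1$.

\subsection{Orders that pass to samples}

\begin{definition}
A stochastic order $\succ$ has the \textit{sampling property} if, whenever $F\succ G$, the statement
\begin{equation}\label{sp}
T(\F_n)\geq_{st}T(\G_n)\quad\text{for every }T\in\cI(\succ)\text{ for which both sides are measurable}
\end{equation}
holds for every $n$. It has the \textit{weak sampling property} if, whenever $F\succ G$, \eqref{sp} holds for infinitely many $n$, which may depend on $F$ and $G$.
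\end{definition}

Given a class $\cC$ of maps, the corresponding \textit{transform order} ranks $F$ above $G$ when $G=\phi_\#F$ for some $\phi\in\cC$. Applying $\phi$ to each observation gives the sampling property; this is the argument of \cite{lao}. They work on the real line with the increasing map $F^{-1}\circ G$. We let the map go from $F$ to $G$ and do not require it to be monotone. Part~3 of Theorem~\ref{main} returns to their setting.

\begin{definition}
A relation $\succ$ on $\cF$ or on $\cF_0$ is
\begin{enumerate}
\item \textit{proper}, if $\delta_x\succ Q$ with $Q\in\cF_0$ implies that $Q$ is degenerate;
\item \textit{closed}, if for every $k$ the triples $(w,x,y)$ with $\dd{w}{x}\succ\dd{w}{y}$ form a closed subset of $\Delta_k\times S^k\times S^k$;
\item \textit{regular}, if the same holds within the space $\Delta_k\times S^{(k)}\times S^{(k)}$.
\end{enumerate}
\end{definition}

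Properness is a minimal requirement for an order of variability or inequality. Regularity is weaker than closedness, since it only involves limits in which no atoms merge or disappear. It therefore accommodates scale-free comparisons of shape.

\begin{definition}
Let $\pi$ be a distribution on $S\times S$. A \textit{$\pi$-pair} is a pair $(\dd{w}{x},\dd{w}{y})$ with $k\geq1$, $w\in\Delta_k$, $x,y\in S^{(k)}$ and $(x_l,y_l)\in\supp\pi$ for every $l$.
\end{definition}

If $\pi$ has continuous marginals, the two empirical distributions of a random sample from $\pi$ almost surely form a $\pi$-pair. Resampling a $\pi$-pair, with the same indices on both sides, gives again a $\pi$-pair.

\subsection{A coupling result}

We say that $(F,G)$ is \textit{$n$-linked} by a relation $\succ$ if, for all Borel sets $A,B\subset S^n$ with $F^n(A)+G^n(B)>1$, there are $x\in A$ and $y\in B$ with $\dd{u_n}{x}\succ\dd{u_n}{y}$. For $F,G\in\cF_0$, Strassen's theorem shows that this is equivalent to the existence of a coupling with $\F_n\succ\G_n$ almost surely.

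A \textit{chain} is a sequence $\succ_0,\ldots,\succ_6$ of proper regular relations on $\cF_0$ such that, for $1\leq i\leq6$, every pair with $P\succ_iQ$ is $m$-linked by $\succ_{i-1}$ for infinitely many $m$. We fix a chain throughout this subsection. In the proof of Theorem~\ref{main} all its members coincide; the index counts resampling steps for Theorem~\ref{boot}.

The first lemma shows that an order-preserving coupling cannot alter the multiplicities in a resample. This allows us to condition on them, however unlikely they are.

\begin{lemma}\label{cond}
Let $2\leq i\leq6$, $w\in\Delta_N$, $x,y\in S^{(N)}$ and $\dd{w}{x}\succ_i\dd{w}{y}$. For infinitely many $m$ the following holds. Given $k\leq N$ and integers $c_1>\cdots>c_k>0$ with sum $m$, let $\mu_c$ be the distribution on injections $\tau:[k]\to[N]$ with
\[
\mu_c(\tau)\propto\prod_{l=1}^k w_{\tau(l)}^{c_l}.
\]
If $\mu_c(\Gamma)+\mu_c(\Sigma)>1$, there are $\tau\in\Gamma$ and $\sigma\in\Sigma$ with $\dd{c/m}{x_\tau}\succ_{i-1}\dd{c/m}{y_\sigma}$.
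\end{lemma}

\begin{proof}
For $P\in\cF_0$, let $\lambda(P)$ list the masses of the atoms in non-increasing order, followed by zeros. Suppose that $P\succ_{i-1}Q$. For infinitely many $n$ there is a coupling with $\PP_n\succ_{i-2}\QQ_n$. By properness, $\QQ_n$ is degenerate whenever $\PP_n$ is, so that
\[
\sum_l\lambda_l(P)^n\leq\sum_l\lambda_l(Q)^n .
\]
Cancel the initial terms common to both sides and let $n\to\infty$. It follows that $\lambda(P)\leq\lambda(Q)$ in the lexicographic order.

Now take $P=\dd{w}{x}$ and $Q=\dd{w}{y}$. For infinitely many $m$ there is a coupling with $\PP_m\succ_{i-1}\QQ_m$, and hence $\lambda(\PP_m)\leq\lambda(\QQ_m)$. These two random sequences have the same law on a finite, totally ordered set, so they are almost surely equal. Condition on their common value being $c/m$. Then $\PP_m=\dd{c/m}{x_\tau}$ and $\QQ_m=\dd{c/m}{y_\sigma}$ for unique injections $\tau$ and $\sigma$, each of which has law $\mu_c$ by the multinomial formula. The event $\{\tau\in\Gamma,\sigma\in\Sigma\}$ thus has positive conditional probability.
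\end{proof}

Next, we use this to rearrange atoms of equal weight and to assign new weights.

\begin{lemma}\label{shuffle}
In the setting of Lemma~\ref{cond}, let $w$ be non-increasing, and let $H$ be the group of permutations $\tau$ of $[N]$ with $w_\tau=w$. Let $\Gamma,\Sigma\subset H$ satisfy $|\Gamma|+|\Sigma|>|H|$. For every $k\leq N$ and every non-increasing $v\in\Delta_k$, there are $\tau\in\Gamma$ and $\sigma\in\Sigma$ such that
\[
\dd{v}{x_{\tau|_{[k]}}}\succ_{i-1}\dd{v}{y_{\sigma|_{[k]}}}.
\]
\end{lemma}

\begin{proof}
Let $m\to\infty$ through the values given by Lemma~\ref{cond}. Put $c_l=\lfloor mv_l-l\sqrt m\rfloor$ for $2\leq l\leq k$, $c_1=m-\sum_{l=2}^kc_l$ and $c_{k+1}=0$. Then $c/m\to v$ and $c_l-c_{l+1}\to\infty$ for every $l\leq k$. We have
\[
\prod_{l=1}^kw_{\tau(l)}^{c_l}=\prod_{l=1}^k\big(w_{\tau(1)}\cdots w_{\tau(l)}\big)^{c_l-c_{l+1}},\qquad w_{\tau(1)}\cdots w_{\tau(l)}\leq w_1\cdots w_l .
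\]
Hence $\mu_c$ converges to the uniform distribution on the injections with $w_{\tau(l)}=w_l$ for all $l\leq k$. This is the law of the restriction to $[k]$ of a uniform element of $H$. So, for large $m$, Lemma~\ref{cond} applies to the sets of restrictions of $\Gamma$ and $\Sigma$. Some pair $(\tau,\sigma)$ occurs for infinitely many $m$, and regularity gives the result.
\end{proof}

Call $(x,y)\in S^{(r)}\times S^{(r)}$ \textit{good} if $\dd{v}{x}\succ_1\dd{v}{y}$ for every non-increasing $v\in\Delta_r$. Lemma~\ref{shuffle} can discard the lightest atoms. The following lemma discards heavier ones too, provided that they are greatly outnumbered.

\begin{lemma}\label{select}
Let $k,p\geq1$ be integers, and let $\eta\in(0,1/25)$ satisfy
\begin{equation}\label{eta}
(1-\eta)(1-5\sqrt\eta)^k(1+p^{-k})>1 .
\end{equation}
Let $D_1,\ldots,D_L$ be disjoint non-empty intervals of positive integers, listed from left to right, with $\min D_j-1\leq\eta|D_j|$, and put $N=\max D_L$. There is a non-increasing $w^*\in\Delta_N$ with the following property. Suppose that $x,y\in S^{(N)}$ and $\dd{w^*}{x}\succ_3\dd{w^*}{y}$. If $r\leq k$, $j_1<\cdots<j_r$, $C_l\subset D_{j_l}$ and $|C_l|\geq|D_{j_l}|/p$, then there are $\tau(l)\in C_l$ and $\sigma(l)\in D_{j_l}$, $l\in[r]$, such that $(x_\tau,y_\sigma)$ is good.
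\end{lemma}

\begin{proof}
Let $K_j$ be the set of integers in $(\max D_{j-1},\max D_j]$, with $\max D_0=0$. Then $\rho_j=|K_{j+1}|/|K_j|\geq1/\eta$. Put $t_j=4^{L-j}$, $z_1=1$ and $z_{j+1}=z_j\rho_j^{-2/t_j}$. Let $z:[N]\to(0,1]$ be equal to $z_j$ on $K_j$, and let $\nu_j$ be the distribution on $[N]$ proportional to $z^{t_j}$. The ratio
\[
\nu_j(K_{h+1})/\nu_j(K_h)=\rho_h^{1-2t_j/t_h}
\]
is at least $\eta^{-1/2}$ for $h<j$, and at most $\eta$ for $h\geq j$. Thus $\nu_j(K_h)\leq\eta^{|h-j|/2}$, and $\nu_j(K_j)\geq1-4\sqrt\eta$. Since $\nu_j$ is constant on $K_j$ and $|K_j\setminus D_j|\leq\eta|D_j|$,
\begin{equation}\label{mass}
\nu_j(D_j)\geq1-5\sqrt\eta,\qquad\nu_{j_l}(C_l)\geq(1-5\sqrt\eta)/p .
\end{equation}
Choose a positive integer $M$ with $z_L^{2N^2/M}\geq1-\eta$, and let $w^*$ be proportional to $z^{1/M}$.

Apply Lemma~\ref{cond}, for a large admissible $m$, to the $N$ counts
\[
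c_l=c_0+e_l+Mt_{j_l}\quad(l\leq r),\qquad c_l=c_0+e_l\quad(r<l\leq N).
\]
Here $e_l=N-l$ for $l\geq2$, while the integers $e_1\in[N,2N)$ and $c_0\geq1$ are chosen so that $c_1+\cdots+c_N=m$. These counts are strictly decreasing. For a permutation $\tau$, the term $c_0$ contributes a constant factor to $\mu_c(\tau)$. Therefore $\mu_c(\tau)$ is proportional to $\prod_{l\leq r}\nu_{j_l}(\tau(l))$ times the factor $\prod_{l\leq N}z(\tau(l))^{e_l/M}$, which lies in $[1-\eta,1]$. Every injection of $[r]$ has the same number of extensions to a permutation. So, for disjoint sets $Z_1,\ldots,Z_r$,
\[
\mu_c\{\tau:\tau(l)\in Z_l\text{ for all }l\leq r\}\geq(1-\eta)\prod_{l\leq r}\nu_{j_l}(Z_l).
\]
By \eqref{eta} and \eqref{mass}, the probabilities for $Z_l=C_l$ and for $Z_l=D_{j_l}$ have a sum larger than one. We obtain permutations $\tau,\sigma$ in these two sets with $\dd{c/m}{x_\tau}\succ_2\dd{c/m}{y_\sigma}$. Lemma~\ref{shuffle}, in which $H$ is now trivial, shows that their restrictions to $[r]$ give a good pair.
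\end{proof}

In Lemma~\ref{shuffle} we may prescribe the permutation on one side, but we then have no control over the other. The next lemma deals with this by making the same attempt at many scales and locating a range of scales in which all the outcomes recur.

\begin{lemma}\label{cells}
Let $F,G$ be continuous and $n$-linked by $\succ_6$ for infinitely many $n$. Let $S_1,\ldots,S_p$ be a Borel partition of $S$, let $f(a)=F(S_a)$ and $g(b)=G(S_b)$, and let $k\geq2$. There is a set $E\subset[p]^2$ which carries a coupling of $f$ and $g$ and has the following property. For every sequence $(a_l,b_l)_{l\leq r}$ in $E$ with $r\leq k$, there is a good pair $(x,y)$ with $x_l\in S_{a_l}$ and $y_l\in S_{b_l}$ for all $l$.
\end{lemma}

\begin{proof}
The \textit{label} of a point is the index of its cell. Choose $\epsilon$, the reciprocal of an integer, so small that, for all $A,B\subset[p]$,
\begin{equation}\label{gap}
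g(B)\geq f(A)-(p+2)\epsilon\implies g(B)\geq f(A).
\end{equation}
Take $\eta$ as in Lemma~\ref{select}, and put $\ell=p4^p$ and $L=\ell k^{p^2}$. Let $I_1,\ldots,I_L$ be consecutive blocks of integers starting at $1$. We take their sizes $N_j$ to be multiples of $1/\epsilon$ with
\begin{equation}\label{growth}
N_1+\cdots+N_{j-1}\leq\eta\epsilon N_j .
\end{equation}
A sequence is \textit{$f$-typical} if, in each block and for each $A\subset[p]$, the proportion of labels in $A$ is within $\epsilon$ of $f(A)$. We take the blocks so large that independent labels with law $f$ are $f$-typical with probability above $3/4$, and likewise for $g$.

\textit{Step 1: typical blocks.} By the hypothesis and the law of large numbers, along a sequence $n\to\infty$ there are $x^0,y^0\in S^{(n)}$ with $\dd{u_n}{x^0}\succ_6\dd{u_n}{y^0}$, whose label frequencies tend to $f$ and $g$. After a uniform permutation of $x^0$, the first $N_1+\cdots+N_L$ labels are asymptotically independent with law $f$. Hence, for large $n$, more than half of the permutations make $x^0$ $f$-typical, and more than half make $y^0$ $g$-typical. Let $w^1$ be a non-increasing probability vector whose level sets are the blocks. Lemma~\ref{shuffle} gives an $f$-typical $x^1$ and a $g$-typical $y^1$ with $\dd{w^1}{x^1}\succ_5\dd{w^1}{y^1}$.

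\textit{Step 2: sorting the first sample.} Let $A_1,\ldots,A_L$ run cyclically through the sets $A\subset[p]$ with $f(A)>0$. Let $J_j$ be the initial segment of $I_j$ whose length is the number of entries of $x^1$ in $I_j$ with label in $A_j$. Choose $\tau$, preserving the blocks, which moves these entries to $J_j$ for every $j$. Let $w^2$ be a non-increasing probability vector whose level sets are the non-empty sets among the $J_j$ and the $I_j\setminus J_j$. Lemma~\ref{shuffle}, with $\Gamma=\{\tau\}$ and $\Sigma=H$, gives $\dd{w^2}{x^2}\succ_4\dd{w^2}{y^2}$. The labels of $x^2$ on $J_j$ belong to $A_j$, and $y^2$ is still $g$-typical. Let $B_j$ be the set of labels that occur at least $\epsilon N_j$ times in $y^2$ on $J_j$. Then
\[
(f(A_j)-\epsilon)N_j\leq|J_j|\leq(g(B_j)+\epsilon)N_j+p\epsilon N_j ,
\]
so that $g(B_j)\geq f(A_j)>0$ by \eqref{gap}.

\textit{Step 3: sorting the second sample.} For each pair $(A,B)$, let $b_j$ run cyclically through $B$ as $j$ runs through the indices with $(A_j,B_j)=(A,B)$. Let $D_j$ consist of the first $\epsilon N_j$ positions of $J_j$. By \eqref{growth}, Lemma~\ref{select} provides a vector $w^*$ for these intervals. Choose $\sigma$, preserving the level sets of $w^2$, which fills each $D_j$ with entries of $y^2$ labeled $b_j$. Lemma~\ref{shuffle}, with $\Gamma=H$ and $\Sigma=\{\sigma\}$, gives $\dd{w^*}{x^3}\succ_3\dd{w^*}{y^3}$. On $D_j$, all labels of $y^3$ equal $b_j$, and all labels of $x^3$ belong to $A_j$. Let $a_j\in A_j$ be a most frequent label of $x^3$ on $D_j$, so that it occurs at least $|D_j|/p$ times. By Lemma~\ref{select}, every subsequence of length at most $k$ of
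\begin{equation}\label{word}
(a_1,b_1),\ldots,(a_L,b_L)
\end{equation}
is the sequence of labels of a good pair.

\textit{Step 4: the choice of $E$.} For an interval $W\subset[L]$, put $E_W=\{(a_j,b_j):j\in W\}$. Suppose that $|W|\geq\ell$ and $f(A)>0$. Then $A_j=A$ for at least $p2^p$ indices in $W$, so for some $B$ we have $(A_j,B_j)=(A,B)$ for at least $p$ indices in $W$. At these indices $b_j$ takes every value in $B$. Therefore $g(E_W(A))\geq g(B)\geq f(A)$. By Strassen's theorem, $E_W$ carries a coupling of $f$ and $g$.

Start with $W=[L]$ and split it into $k$ equal intervals. If one of them, $W'$, has $E_{W'}\neq E_W$, replace $W$ by $W'$ and repeat. Each replacement decreases $|E_W|$, so there are at most $p^2-1$ of them. We arrive at an interval of length at least $k\ell$ whose $k$ parts all have the same set $E$. Taking one term from each part in turn, we see that every sequence in $E$ of length at most $k$ is a subsequence of \eqref{word}.
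\end{proof}

\begin{proposition}\label{core}
Let $F,G$ be continuous and $n$-linked by $\succ_6$ for infinitely many $n$. Then there is a coupling $\pi$ of $F$ and $G$ such that $P\succ_1Q$ for every $\pi$-pair $(P,Q)$.
\end{proposition}

\begin{proof}
Fix a compatible metric on $S$ and use the maximum metric on $S\times S$. By tightness, for each $k\geq2$ there is a finite Borel partition with one exceptional cell of $F$- and $G$-measure at most $1/k$, whose other cells have diameter at most $1/k$. Let $E_k$ be given by Lemma~\ref{cells}, let $(q_{ab})$ be a coupling that it carries, and put
\[
\pi_k=\sum_{q_{ab}>0}q_{ab}\,F(\cdot\mid S_a)\otimes G(\cdot\mid S_b).
\]
Each $\pi_k$ is a coupling of $F$ and $G$, so a subsequence converges weakly to a coupling $\pi$.

Let $(\dd{w}{x},\dd{w}{y})$ be a $\pi$-pair with $r$ atoms, listed so that $w$ is non-increasing, and let $\zeta>0$. Along the subsequence, the open ball of radius $\zeta$ around $(x_l,y_l)$ eventually has $\pi_k$-measure bounded away from zero. For large $k$ it therefore meets a product $S_a\times S_b$ of non-exceptional cells with $(a,b)\in E_k$. Lemma~\ref{cells} gives a good pair within distance $\zeta+1/k$ of $(x,y)$ in every coordinate. By regularity, $\dd{w}{x}\succ_1\dd{w}{y}$.
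\end{proof}

\subsection{Converse results}

Let $\cC(\succ)$ be the class of Borel maps $\phi:D\to S$, defined on Borel sets $D\subset S$, such that $P\succ\phi_\#P$ for every $P\in\cF_0$ supported in $D$. Writing $\phi_\#F$ presupposes that $F(D)=1$.

When $S$ is a real interval, we identify distributions with their distribution functions and write $F^{-1}$ for the left continuous quantile function. The \textit{quantile coupling} is the law of $(F^{-1}(V),G^{-1}(V))$, with $V$ uniform on $(0,1)$. We call $\succ$ \textit{oriented} if, whenever $x_1<x_2$ and $y_1>y_2$, the relation $\dd{w}{x}\succ\dd{w}{y}$ fails for some $w\in\Delta_2$.

\begin{theorem}\label{main}
Let $\succ$ be a proper regular stochastic order with the weak sampling property, and let $F\succ G$ be continuous.
\begin{enumerate}
\item There is a coupling $\pi$ of $F$ and $G$ such that $P\succ Q$ for every $\pi$-pair. In particular, \eqref{sp} holds for every $n$.
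\item If $\succ$ is closed, then $G=\phi_\#F$ for some $\phi\in\cC(\succ)$.
\item If $S$ is an interval and $\succ$ is oriented, then $\pi$ is the quantile coupling, and $(F^{-1}\circ G)_\#Q\succ Q$ for every $Q\in\cF_0$ supported in $\{G^{-1}(t):0<t<1\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that a pair $(P,Q)$ satisfying \eqref{sp} at a given $n$ is $n$-linked by $\succ$, if $P$ and $Q$ are both finitely supported or both continuous. Let $P^n(A)+Q^n(B)>1$. After shrinking $B$, we may assume that it is finite in the first case, and a compact subset of $S^{(n)}$ in the second. Let $T$ be the indicator of the distributions that dominate $\dd{u_n}{y}$ for some $y\in B$. It is isotonic, by transitivity. In the second case, $\{x:T(\dd{u_n}{x})=1\}$ is closed in $S^{(n)}$ by regularity and compactness, so the statistics are measurable. Then
\[
\Pr(T(\PP_n)=1)\geq\Pr(T(\QQ_n)=1)\geq Q^n(B)>1-P^n(A),
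\]
and some $x\in A$ has $T(\dd{u_n}{x})=1$, as required.

Consequently, seven copies of $\succ$ form a chain, and Proposition~\ref{core} gives $\pi$. Sampling from $\pi$ yields $\F_n\succ\G_n$ almost surely, which proves part~1.

For part~2, take any points $(x_l,y_l)\in\supp\pi$, $l\in[k]$. The marginals are continuous, so these points can be approximated by points of $\supp\pi$ without ties in either coordinate. Closedness gives $\dd{w}{x}\succ\dd{w}{y}$ for every $w\in\Delta_k$. For $k=2$ and $x_1=x_2$, properness forces $y_1=y_2$. Hence $\supp\pi$ is the graph of a map $\phi$. This map and its domain are Borel by the Lusin--Souslin theorem, so $\phi\in\cC(\succ)$ and $G=\phi_\#F$.

For part~3, orientation excludes discordant pairs of points from $\supp\pi$, so $\pi$ is the quantile coupling. By left continuity, its support contains every point $(F^{-1}(t),G^{-1}(t))$. Both quantile functions are strictly increasing, and $G\circ G^{-1}(t)=t$. Thus $((F^{-1}\circ G)_\#Q,Q)$ is a $\pi$-pair.
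\end{proof}

\begin{corollary}\label{iff}
Let $\succ$ be a proper stochastic order with the weak sampling property. Suppose that it is preserved under weak limits, or that all members of $\cF$ have a finite moment of some order $s\geq1$ and $\succ$ is preserved under Wasserstein limits of order $s$. Then, for continuous $F,G\in\cF$,
\[
F\succ G\iff G=\phi_\#F\ \text{ for some }\phi\in\cC(\succ).
\]
\end{corollary}

\begin{proof}
The order is closed, so Theorem~\ref{main} gives the direct implication. Conversely, $\F_n\succ\phi_\#\F_n$ almost surely, and the two sides converge almost surely to $F$ and $G$ in the relevant topology.
\end{proof}

In applications one usually starts from functionals and has no order at hand. Let $\cT$ be a family of functionals on $\cF_0$. We call it \textit{admissible} if the following two conditions hold.
\begin{enumerate}
\item For every $T\in\cT$ and every $k$, $T(\dd{w}{x})$ is continuous on $\Delta_k\times S^{(k)}$.
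\item If $P$ is degenerate and $Q$ is not, then $T(P)<T(Q)$ for some $T\in\cT$.
\end{enumerate}
The second condition can always be met by adding to $\cT$ the functional $\chi$, equal to $0$ at degenerate distributions and to $1$ elsewhere. Isotonicity of $\chi$ is the same as properness.

A \textit{monotone combination} of $U_1,\ldots,U_r$ is a functional $h(U_1,\ldots,U_r)$, where $h$ is bounded, continuous and non-decreasing in each argument. Let $\cB_0$ consist of the monotone combinations of members of $\cT$. Let $\cB_{i+1}$ consist of the monotone combinations of the functionals $U\in\cB_i$ and of their bootstrap means
\[
P\mapsto\E\,U(\PP_m),\qquad U\in\cB_i,\ m\geq1 .
\]
Evaluated at $\F_n$, the class $\cB_1$ contains the smoothed bootstrap tail probabilities of each $T\in\cT$, for all resample sizes, and $\cB_2$ contains their double bootstrap counterparts. These classes increase with $i$ and are stable under monotone combinations. By the multinomial formula, their members satisfy the continuity condition above. We write $P\succ_i^\cT Q$ if $U(P)\geq U(Q)$ for all $U\in\cB_i$.

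\begin{lemma}\label{sep}
Let $\cT$ be admissible, and let $P,Q$ be both finitely supported or both continuous. If $\E\,U(\PP_n)\geq\E\,U(\QQ_n)$ for all $U\in\cB_i$, then $(P,Q)$ is $n$-linked by $\succ_i^\cT$. In particular, a pair with $P\succ_{i+1}^\cT Q$ is $n$-linked by $\succ_i^\cT$ for every $n$, and $\succ_0^\cT,\ldots,\succ_6^\cT$ is a chain.
\end{lemma}

\begin{proof}
Suppose that $P^n(A)+Q^n(B)>1$ but $A\times B$ contains no related pair. We may assume that $A$ and $B$ are finite, or that they are compact subsets of $S^{(n)}$. Write $U(x)$ for $U(\dd{u_n}{x})$. For each $(x,y)\in A\times B$, some $U\in\cB_i$ has $U(x)<U(y)$. After composition with a non-decreasing function, $U$ takes values in $[0,1]$, vanishes near $x$ in $A$, and equals $1$ near $y$ in $B$. For fixed $y$, the minimum over a finite cover of $A$ vanishes on $A$ and equals $1$ near $y$. The maximum over a finite cover of $B$ then gives $U\in\cB_i$ with $U=0$ on $A$ and $U=1$ on $B$. Hence
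\[
\E\,U(\PP_n)\leq1-P^n(A)<Q^n(B)\leq\E\,U(\QQ_n),
\]
a contradiction. The relations are proper and regular by admissibility.
\end{proof}

\begin{theorem}\label{boot}
Let $\cT$ be admissible and let $F,G\in\cF$ be continuous. The following are equivalent.
\begin{enumerate}
\item[(a)] $F\succ G$ for some stochastic order with the sampling property for which every $T\in\cT$ is isotonic on $\cF_0$.
\item[(b)] $U(\F_n)\geq_{st}U(\G_n)$ for every $n$ and every $U\in\bigcup_i\cB_i$.
\item[(c)] There are infinitely many $n$ such that $U(\F_n)\geq_{st}U(\G_n)$ for every $U\in\cB_6$.
\item[(d)] There is a coupling $\pi$ of $F$ and $G$ such that $T(P)\geq T(Q)$ for every $T\in\cT$ and every $\pi$-pair $(P,Q)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). A bounded $U$ that is isotonic on $\cF_0$ extends to the member $P\mapsto\sup\{U(Q):Q\in\cF_0,\ P\succ Q\}$ of $\cI(\succ)$, where the empty supremum is $\inf U$. By the sampling property, the bootstrap means of $U$ are isotonic on $\cF_0$. By induction, so are all members of every $\cB_i$. The sampling property for $(F,G)$ gives (b), which contains (c). Lemma~\ref{sep} and Proposition~\ref{core} show that (c) implies (d).

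Assume (d), and let $\succ$ be the smallest stochastic order containing $(F,G)$ and all $\pi$-pairs. Every $T\in\cT$ is isotonic on $\cF_0$. The samples from each generating pair can be coupled to form a $\pi$-pair, so \eqref{sp} holds for the generating pairs. It extends to all related pairs by the transitivity of $\geq_{st}$, which proves (a).
\end{proof}

No closedness or measurability of the order is assumed in (a). The theorem therefore reduces a search among all stochastic orders to the deterministic condition (d). In the examples below, this condition is decided by two or three points.

\section{Inequality measures and the star order}\label{sec:lorenz}

Let $S=(0,\infty)$. For $P\in\cF_0$ with mean $\mu_P$, let $L_P(t)=\int_0^tP^{-1}(s)\,ds/\mu_P$, and write $P\geq_LQ$ if $L_P\leq L_Q$. The family $\cT_L=\{P\mapsto-L_P(t):0<t<1\}$ is admissible, and the corresponding relation $\succ_0^{\cT}$ is $\geq_L$. For continuous distributions, the star order $F\geq_*G$ means that $F^{-1}/G^{-1}$ is non-decreasing.

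We use two classical facts. First, $P\geq_LQ$ is the convex order between the variables divided by their means \citep{shaked}. In particular, the ratio of the minimum to the mean is no larger under $P$ than under $Q$, and the ratio of the maximum to the mean is no smaller. Second, if $y_l$ and $x_l/y_l$ are non-decreasing in $l$, then $\dd{w}{x}\geq_L\dd{w}{y}$. For equal weights this is due to \cite{mop}; general weights follow by repeating atoms and taking limits.

For this family, two bootstrap iterations are enough.

\begin{theorem}\label{star}
Let $\cT=\cT_L$ and let $F,G$ be continuous. Conditions (a)--(d) are equivalent to $F\geq_*G$. They are also equivalent to (c) with $\cB_2$ in place of $\cB_6$.
\end{theorem}

\begin{proof}
If $F\geq_*G$, the quantile coupling satisfies (d), by the second fact above. It remains to derive $F\geq_*G$ from the condition on $\cB_2$. We omit the superscript $\cT$. We claim that, for increasing $x,y\in S^{(n)}$,
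\begin{equation}\label{claim}
\dd{u_n}{x}\succ_2\dd{u_n}{y}\implies x_{j+1}/x_j\geq y_{j+1}/y_j\quad\text{for all }j<n .
\end{equation}
Fix a permutation $\tau$ with $\tau(1)=j$ and $\tau(2)=j+1$, and fix $\theta\in(0,1/n)$. Put $\beta_2=1$ and $\beta_l=\theta$ for $l\geq3$. For large $m$, let $v\in\Delta_n$ have $v_l=\beta_l/m$ for $l\geq2$. Lemma~\ref{shuffle} gives a permutation $\sigma$ with
\[
P=\dd{v}{x_\tau}\succ_1\dd{v}{y_\sigma}=Q ,
\]
and the same $\sigma$ occurs along a sequence $m\to\infty$. By Lemma~\ref{sep}, samples of size $m$ can be coupled so that $\PP_m\geq_L\QQ_m$.

In each of these samples, the multiplicities of the atoms $l\geq2$ converge to independent Poisson variables with means $\beta_l$, and the sample mean converges in probability to the first atom. So, for a small fixed $\zeta>0$, the probability that the minimum exceeds $1-\zeta$ times the mean tends to $e^{-\alpha(\tau)}$ for the first sample and to $e^{-\alpha(\sigma)}$ for the second, where
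\[
\alpha(\tau)=\sum_{l:\,\tau(l)<\tau(1)}\beta_l .
\]
Hence $\alpha(\tau)\geq\alpha(\sigma)$. The maxima give the same inequality for the complementary sums. Thus $\alpha(\sigma)=\alpha(\tau)=(j-1)\theta<1$, which forces $\sigma(2)>\sigma(1)=j$.

Since also $P\geq_LQ$, for every $\zeta>0$ we have
\[
\int(s/\mu_P-1-\zeta)_+\,dP(s)\geq\int(s/\mu_Q-1-\zeta)_+\,dQ(s).
\]
Multiply by $m$, let $m\to\infty$, and then let $\zeta\to0$. This gives
\[
x_{j+1}/x_j-1+n\theta x_n/x_1\geq y_{\sigma(2)}/y_j-1\geq y_{j+1}/y_j-1 .
\]
Letting $\theta\to0$ proves \eqref{claim}.

By Lemma~\ref{sep}, $(F,G)$ is $n$-linked by $\succ_2$ for infinitely many $n$. The Glivenko--Cantelli theorem then provides $\succ_2$-related pairs, with distinct and equally weighted atoms, that converge weakly to $(F,G)$. By \eqref{claim}, their quantile ratios are non-decreasing. These ratios converge to $F^{-1}/G^{-1}$ outside a countable set, and left continuity completes the proof.
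\end{proof}

Thus, on continuous distributions, an order that has the sampling property and implies the Lorenz order must imply the star order. This holds however the order is defined for discrete distributions. The failure found by \cite{lao} is therefore shared by every order that lies between the two and compares a continuous pair which is not star ordered.

Taking $F$ exponential gives a consequence for testing. The continuous distributions against which the exponential is least favorable, for all tests that reject at large values of a statistic in $\cB_2$, are exactly those with an increasing hazard rate average.

\section{Application to dispersion and shape}\label{sec:shape}

In the next two subsections, $X\sim F$ and $Y\sim G$ are continuous.

\subsection{Dispersion}

The first relation below is the Lipschitz order of \cite{gromov}, studied as a dispersion order by \cite{gw}. A single scalar functional is enough to force it.

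\begin{corollary}\label{disp}
Let $S=\R^d$.
\begin{enumerate}
\item Let $\cT$ consist of one functional, either $\iint|x-x'|^s\,dP(x)\,dP(x')$ with $s>0$, or the diameter of the support. Then (a)--(d) hold if and only if $Y=_d\phi(X)$ for a $1$-Lipschitz map $\phi$.
\item Let $\cT$ consist of the variances of all linear forms, and suppose that $F$ is not concentrated on a line. Then (a)--(d) hold if and only if $Y=_dtX+c$ for some $t\in[-1,1]$ and $c\in\R^d$.
\end{enumerate}
\end{corollary}

\begin{proof}
Both families are admissible, and the stated maps clearly give (d). Conversely, apply (d) to two points $(x,y),(x',y')\in\supp\pi$. In part~1 we get $|y-y'|\leq|x-x'|$, first without ties and then, by approximation, in general. So $\supp\pi$ is the graph of a $1$-Lipschitz map.

In part~2 we get $|\xi^\top(y-y')|\leq|\xi^\top(x-x')|$ for all $\xi\in\R^d$. Hence $y-y'=t(x-x')$, where $t\in[-1,1]$ may depend on the two points. If three points have non-collinear first coordinates, the three values of $t$ coincide, by linear independence. Fix such a triple, on which $y=tx+c$. Any other first coordinate is non-collinear with two members of the triple, so the same equation holds throughout $\supp\pi$.
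\end{proof}

The multivariate convex order, with or without centering, orders covariance matrices. By part~2, an order that implies it and has the sampling property can compare such an $F$ only with its homothetic copies, among continuous distributions.

\subsection{Skewness and kurtosis}

Let $S=\R$, and let $\gamma$ and $\kappa$ be the third and fourth standardized moments, set equal to zero at degenerate distributions. We write $F\geq_cG$ if $F^{-1}\circ G$ has non-decreasing chord slopes on $\{G^{-1}(t):0<t<1\}$. When the support of $G$ is an interval, this is the usual convex transform order. \citet[Theorem~2.2.1]{vanzwet} proved that an increasing convex transformation cannot decrease $\gamma$, and isotonicity with $\geq_c$ later became the defining axiom of a skewness measure \citep{oja}. The sampling property recovers the order from the coefficient.

\begin{corollary}\label{shape}
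\leavevmode
\begin{enumerate}
\item For $\cT=\{\gamma,\chi\}$, conditions (a)--(d) hold if and only if $F\geq_cG$.
\item For $\cT=\{\kappa,\chi\}$, they hold if and only if $Y=_dtX+c$ for some $t\neq0$ and $c\in\R$.
\end{enumerate}
\end{corollary}

\begin{proof}
In part~1, assume (d). If $\supp\pi$ contained points with $x_1<x_2$ and $y_1>y_2$, the weights $w=(1/3,2/3)$ would give $\gamma(\dd{w}{x})<0<\gamma(\dd{w}{y})$. Hence $\pi$ is the quantile coupling. The uniform distribution on $\{-1,s,1\}$, $|s|<1$, has skewness
\[
\frac{s(s^2-9)}{\sqrt2\,(3+s^2)^{3/2}},\qquad\text{with derivative}\qquad\frac{27(s^2-1)}{\sqrt2\,(3+s^2)^{5/2}}<0 .
\]
For three increasing points of $\supp\pi$, condition (d) therefore gives
\[
\frac{x_2-x_1}{x_3-x_1}\leq\frac{y_2-y_1}{y_3-y_1},
\]
which is $F\geq_cG$. Conversely, if $F\geq_cG$, this inequality extends by continuity to increasing triples in the support of the quantile coupling. In every $\pi$-pair, the piecewise linear map sending $y_l$ to $x_l$ is then increasing and convex, and van Zwet's theorem gives (d).

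In part~2, sufficiency follows from affine invariance. For necessity, give three distinct points the weights $((1-\epsilon)/2,(1-\epsilon)/2,\epsilon)$, and let $d_{ij}$ be their distances. After an affine change the points are $-1,1,s$, and
\[
\kappa=1+\epsilon(s^2-1)^2+O(\epsilon^2)=1+16\epsilon\Big(\frac{d_{13}d_{23}}{d_{12}^2}\Big)^2+O(\epsilon^2).
\]
Take three points of $\supp\pi$ without ties. By (d), the ratio $d_{13}d_{23}/d_{12}^2$ is at least as large for $x$ as for $y$, and so are its two cyclic permutations. The product of the three ratios is one, so all three inequalities are equalities. The distances for $x$ and for $y$ are then proportional, and the three points $(x_l,y_l)$ are collinear. Fixing two of them shows that $\pi$ is concentrated on a line.
\end{proof}

\cite{eberl} discuss another obstacle to ordering asymmetric distributions by kurtosis, namely that the natural relation based on third order convexity is not transitive. Part~2 shows that no other definition of a kurtosis order can remove the present obstacle.

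\subsection{Remarks on the assumptions}

\textit{Properness.} This assumption cannot be dropped. Let $S=[0,1]\cup[2,3]$ and $p(P)=P([2,3])$, and define $P\succ Q$ by $|p(P)-1/2|\leq|p(Q)-1/2|$. This order is closed. It has the sampling property because, for a binomial variable $Z$ with parameters $n$ and $p$, the law of $|Z-n/2|$ has a monotone likelihood ratio in $|p-1/2|$. Take continuous $F\succ G$ with $p(F)=1/2$ and $p(G)=1/3$. Under no coupling is the component of $Y$ a function of the component of $X$. So every coupling has a $\pi$-pair with $p(P)\in\{0,1\}$ and $p(Q)=1/2$, and then $P\not\succ Q$.

Location orders are typically not proper, but for them there is a simple answer. If the mean is isotonic, the sampling property with $n=1$ gives $F\geq_{st}G$, and $\geq_{st}$ itself has the sampling property.

\textit{Continuity.} The order just defined, restricted to the space $\{0,2\}$, is proper and closed and has the sampling property. The distribution with masses $(1/2,1/2)$ dominates the one with masses $(2/3,1/3)$, but cannot be mapped onto it. So part~2 of Theorem~\ref{main} fails for distributions with atoms.

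\textit{Monotone maps.} Even on the real line, non-monotone maps must be allowed in Corollary~\ref{iff}. In the Lipschitz order, an exponential variable $X$ dominates $-X$, but the increasing map between their distributions is not a contraction.

\textit{Resampling.} In Theorem~\ref{boot}, $\cB_6$ cannot be replaced by $\cB_0$. Let $\cT$ consist of the range $T$, and let $F$ and $G$ be uniform on $[0,12]$ and on $[0,1]\cup[2,3]$. For $0<t\leq3$, every interval of length $t$ centered in the support of $G$ has $G$-measure at least $t/6$. Hence
\[
\Pr(T(\F_n)\leq t)\leq n(t/12)^{n-1}\leq(t/6)^{n-1}\leq\Pr(T(\G_n)\leq t).
\]
As $T(\G_n)\leq3$, we have $T(\F_n)\geq_{st}T(\G_n)$ for every $n$. However, $G$ is not a continuous image of $F$, so (d) fails by Corollary~\ref{disp}. Our converses thus concern orders and bootstrap statistics, and they do not characterize the stochastic ordering of an isolated plug-in statistic. We do not know whether the numbers of iterations in Theorems~\ref{boot} and~\ref{star}, six and two, can be lowered.

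\end{document}
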